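# PAC Prediction Sets for Unseen Classes: The Optimal Number of Calibration Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers are deployed on classes they have never seen. Existing PAC prediction sets for meta-learning require independent calibration tasks, but few-shot tasks are assembled from a limited pool of classes. We determine how many classes are needed, for an arbitrary black-box score and an arbitrary distribution of classes. The goal is error at most $\varepsilon$ on all but a fraction $\alpha$ of new $c$-way tasks, with confidence $1-\delta$. A threshold computed in advance needs order $c\log(1/\delta)/\alpha$ classes, even for a prototypical network. We instead calibrate on hybrids of the test task and the calibration classes. With many ways and a constant-factor slack in $\varepsilon$, this needs only $O(\log(1/\delta)/\varepsilon)$ classes, independently of both $c$ and $\alpha\ge\delta$. We prove matching upper and lower bounds for every $c$ and every slack. The main tool is a new dimension-free reverse hypercontractive inequality.

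## 1 Introduction

Prediction sets let a classifier report its uncertainty with a guarantee that does not depend on the model being right. For meta-learning, Park, Dobriban, Lee and Bastani [1] introduced the *meta-PAC* guarantee: with probability $1-\delta$ over calibration, the prediction set has error at most $\varepsilon$ on a fraction $1-\alpha$ of future tasks. Their algorithm computes one threshold from i.i.d. calibration tasks and reuses it on every new task.

We consider the application that [1] identifies as the most common one, in which new labels arrive as an i.i.d. process. Here the independent units are classes, and a task is a tuple of $c$ classes. The distinction matters. The mini-ImageNet experiment of [1] draws 500 calibration tasks from 16 classes and tests on 20 other classes. The theorem of [1] then covers new combinations of the 16 calibration classes, but not tasks made of new classes.

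Splitting the calibration classes into disjoint tasks restores the guarantee, at a cost of order $c\log(1/\delta)/\alpha$ classes. As an example, take a system that must recognize 1000 new products from one photograph each. At $\alpha=0.01$ and $\delta=10^{-5}$, this approach needs over a million calibration products. We show that no precomputed threshold avoids this cost.

We propose to choose the threshold after seeing the adaptation examples of the test task. Our algorithm inserts calibration classes into the test task and measures how well they are covered there. It needs no extra labels from the test task. Suppose it must compete with the best fixed threshold at a smaller error level $\varepsilon-\Delta$. We prove that the optimal number of calibration classes is of order

$$
\log\frac1\delta\left[\frac cj\,\alpha^{-1/j}+\min\left\{\frac{c}{\log(1/\alpha)},\ \frac{\varepsilon}{\Delta^2}\right\}\right],\qquad j=\lceil c\Delta\rceil .
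$$

For large $c$ this is $\varepsilon\log(1/\delta)/\Delta^2$, the cost of calibrating an ordinary classifier on i.i.d. examples. In particular, a guarantee over future tasks is possible when the calibration data contain fewer classes than a single task does.

## 2 Related Work

**Prediction sets across tasks.** PAC prediction sets descend from tolerance regions [3, 4]. Guarantees for a new task or group are given in [1, 2, 5, 6, 7, 8]. These works assume exchangeable tasks, so in our setting each calibration task uses up $c$ classes. Our validity criterion is that of [1].

**Batch conformal prediction.** The fraction of errors in a test batch can be controlled when calibration and test units have jointly exchangeable scores [9, 10]. This covers scores that treat each class separately. It also covers a network run on all calibration and test classes at once, but that changes the predictor. We calibrate a given $c$-way predictor, whose classes may interact arbitrarily.

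**Generalization to new classes.** The model of i.i.d. classes is used in [11, 12] to bound the average error of nearest-centroid classifiers. We know of no earlier characterization of the number of classes needed for meta-PAC prediction sets.

**Techniques.** Exchangeable copies of an observation are the basis of Monte Carlo tests [14]. Corollary 1 below is a counting version, up to a constant factor in the alphabet size, of Erdős–Ko–Rado theorems for words [15, 16]. We derive it from a reverse hypercontractive inequality. Such inequalities go back to Borell [17], and the general version in [18, Proposition 8.1] requires a strictly positive kernel. Our kernel has a zero diagonal, and we compensate by maximizing over a set of frozen coordinates. The induction on coordinates is in the style of Talagrand [19]. The lower bound uses the $k$-wise independence of random polynomials [21].

## 3 Background

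### 3.1 Few-Shot Classification

Let $\mu$ be an unknown distribution over probability measures on an example space $\mathcal X$. A *class* is a pair $(Q,A)$, where $Q\sim\mu$ and $A\sim Q^k$ is an adaptation set of $k\ge1$ shots. A *task* $T$ consists of $c$ independent classes $(Q_y,A_y)$, indexed by labels $y\in[c]$. We write $\mathbf A=(A_1,\dots,A_c)$. A test example has a uniform label $y$ and features $x\sim Q_y$. All maps and events are assumed measurable.

### 3.2 PAC Prediction Sets

A score function $f(\mathbf A,x,y)\ge0$ is given, trained on separate data. For a threshold $\tau$, the prediction set and its error are

$$
F_\tau(x)=\{y:f(\mathbf A,x,y)\ge\tau\},\qquad e_\tau(T)=\frac1c\sum_{y=1}^cQ_y\{x:f(\mathbf A,x,y)<\tau\}.
$$

For $0\le\varepsilon<1$, let $\tau_\varepsilon(T)=\sup\{\tau:e_\tau(T)\le\varepsilon\}$. Since $e_\tau$ is nondecreasing and left-continuous in $\tau$,

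$$
e_\tau(T)\le\varepsilon\iff\tau\le\tau_\varepsilon(T),\qquad \frac1c\sum_yQ_y\{x:f(\mathbf A,x,y)\le\tau_\varepsilon(T)\}\ge\varepsilon. \tag{1}
$$

For a finite list $V$ and $b\ge0$, let $\mathrm{thr}_b(V)$ be its $(\lfloor b\rfloor+1)$-th smallest entry, or $\infty$ if there is none. Then $\mathrm{thr}_b(V)<\tau$ exactly when more than $b$ entries are $<\tau$. The same holds with $\le$ in both places.

## 4 Meta PAC Prediction Sets for Unseen Classes

### 4.1 Setup and Problem

**Setup.** The calibration data $D$ come from $K$ independent classes. For each one we observe its adaptation set and $n$ further examples, called *queries*. The test task $T$ is independent of $D$, and we observe only its adaptation sets $\mathbf A$. A *procedure* maps $(D,\mathbf A)$ to a prediction set $\hat F$. It may use a random seed at test time, which is included in probabilities over $T$. The error of $\hat F$ is $c^{-1}\sum_yQ_y\{x:y\notin\hat F(x)\}$.

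**Problem.** We want a procedure that is valid and returns small sets.

**Definition 1** (following [1]). A procedure is *$(\varepsilon,\alpha,\delta)$-mPAC* if, for every $\mu$,

$$
\mathbb P_D\Big\{\mathbb P_T\{\hat F\text{ has error at most }\varepsilon\}\ge1-\alpha\Big\}\ge1-\delta .
$$

**Definition 2.** Let $G(\tau)=\mathbb P_T\{e_\tau(T)>\varepsilon'\}$. A procedure is *$(\varepsilon',\gamma)$-efficient* if, for every $\mu$ and $\tau$,

$$
\mathbb P_{D,T}\{\hat F\not\subseteq F_\tau\}\le\alpha^{-(1+\gamma)}G(\tau)+\alpha .
$$

Here $\hat F\subseteq F_\tau$ means inclusion at every $x$. To interpret the definition, consider an oracle that knows $\mu$ and picks the largest threshold with error at most $\varepsilon'$ on a fraction $1-\alpha^{2+\gamma}$ of tasks. With probability at least $1-2\alpha$, every set returned by an efficient procedure is contained in the oracle's set.

Throughout, we assume

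$$
c\ge2,\qquad 0\le\varepsilon'<\varepsilon\le\tfrac14,\qquad 0<\delta\le\alpha\le\tfrac1{10},\qquad 0<\gamma\le1 .
$$

We write $\Delta=\varepsilon-\varepsilon'$, $j=\lceil c\Delta\rceil$, $\Lambda=\log(1/\alpha)$ and $L=\log(1/\delta)$. Constants $C_\gamma$ depend only on $\gamma$.

### 4.2 Algorithm

A *hybrid* $E$ is obtained from $T$ by replacing the classes at some labels with calibration classes. All its adaptation sets are known, so $f$ can be adapted to it. Its *observed scores* are the true-label scores of the queries of the inserted classes. We write $t_b(E)$ for $\mathrm{thr}_b$ of these scores.

We use three routines. The constants $\beta$, $N_\beta$ and $\alpha_\gamma$ depend only on $\gamma$ and are fixed in Appendices B and C.

**Replace.** Set $a=\alpha^{1+\gamma}$, $\nu=(\alpha-a)/3$, $\eta=\min\{\nu,\alpha^3\}$ and

$$
m_0=\lceil8\varepsilon\log(1/\eta)/\Delta^2\rceil,\quad m=\min\{m_0,c\},\quad n=\lceil m_0/m\rceil,\quad N=\lceil2\nu^{-2}\log(1/(\nu\delta))\rceil .
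$$

1. Choose $m$ distinct labels uniformly at random.
2. Form $N$ hybrids $E_i$ by filling these labels with $N$ disjoint groups of calibration classes.
3. With $b=mn(\varepsilon+\varepsilon')/2$, return $\mathrm{thr}_{aN}(t_b(E_1),\dots,t_b(E_N))$.

Given the untouched classes, these hybrids and $T$ are i.i.d. This already removes the dependence on $c$. The next routine reuses the same classes in many hybrids, which removes the polynomial dependence on $1/\alpha$.

**Swap.** Set $m=\lceil80\varepsilon\Lambda/\Delta^2\rceil$, $n=1$, $R=\lceil128\alpha^{-1-\gamma/2}\rceil$ and $s=\gamma\Lambda/2$. This routine requires $m\le c$.

1. Assign $m$ calibration classes to $m$ distinct labels, uniformly at random.
2. Form $R$ hybrids $E_i$. In each, independent fair coins decide which of the $m$ assigned classes are inserted.
3. With $b=m(\varepsilon+\varepsilon')/4$, return $\min_it_b(E_i)$.

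For smaller $c$, a random subset of labels does not estimate the error accurately enough. The last routine uses hybrids that keep so few test classes that their unobserved errors fit inside the slack $\Delta$.

**Core.** Set $h=s=\min\{j,\lfloor\beta^2\Lambda\rfloor\}$, $a=\alpha e^{-h}/256$, $\theta=a^{1+2\beta}$ and

$$
N=\max\{N_\beta,\lceil16a^{-1/h}\rceil\},\qquad \kappa=\Delta-\frac{h-1}c>0,\qquad n=\Big\lceil\frac{40\varepsilon\Lambda}{c\kappa^2}\Big\rceil .
$$

1. Give each label its own $N-1$ calibration classes as substitutes. Let $b=cn(\varepsilon'+\kappa/2)$.
2. For each $H\subseteq[c]$ with $|H|<h$, consider the $(N-1)^{c-|H|}$ hybrids that keep the test classes exactly on $H$. Let $V_H$ list their values $t_b(E)$.
3. Return $\min_H\mathrm{thr}_{\theta|V_H|}(V_H)$.

**Algorithm 1 (Hybrid-PS).**

1. If $\alpha>\alpha_\gamma$, let $\hat\tau$ be the output of Replace.
2. Otherwise, select Swap if its $m$ is at most $c$, and Core if not. Run the selected routine on $B=\lceil4L/s\rceil$ disjoint blocks of calibration classes. Let $\hat\tau$ be the $\lceil B/2\rceil$-th smallest output.
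3. Return $F_{\hat\tau}$.

### 4.3 Theory

Our main result shows that Algorithm 1 uses the optimal number of classes (see Appendices C and D for the proof). Let

$$
\Psi=\frac cj\,\alpha^{-1/j}+\min\left\{\frac c\Lambda,\frac\varepsilon{\Delta^2}\right\}.
$$

**Theorem 1.**

(a) *For every score function, Hybrid-PS is $(\varepsilon,\alpha,\delta)$-mPAC and $(\varepsilon',\gamma)$-efficient, and it uses $K\le C_\gamma\Psi\log(1/\delta)$ classes. If $c\ge C_\gamma\varepsilon\Lambda/\Delta^2$, it uses one query per class.*

(b) *For every $k$, there is a score function for which every $(\varepsilon,\alpha,\delta)$-mPAC and $(\varepsilon',\gamma)$-efficient procedure, with any finite $n$, uses $K\ge10^{-4}\,\Psi\log(1/\delta)$ classes.*

Part (b) is not restricted to procedures that threshold $f$. The rate has four regimes.

| Number of ways | Optimal order of $K/\log(1/\delta)$ |
|---|---|
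| $c\le1/\Delta$ | $c/\alpha$ |
| $1/\Delta<c\le\Lambda/\Delta$ | $\alpha^{-1/\lceil c\Delta\rceil}/\Delta$ |
| $\Lambda/\Delta<c\le\varepsilon\Lambda/\Delta^2$ | $c/\Lambda$ |
| $c>\varepsilon\Lambda/\Delta^2$ | $\varepsilon/\Delta^2$ |

Intuitively, a class that is never covered adds $1/c$ to the error, so $j$ such classes exhaust the slack. At a frequency of about $(j/c)\alpha^{1/j}$, they spoil a fraction $\alpha$ of tasks, and calibration must be large enough to contain one. A rare class could also damage the *other* classes in its task. Hybrids expose that damage at test time, which a stored threshold cannot do (see Appendix E).

**Theorem 2.** *Let $\varepsilon'>0$. There is a prototypical network [13] for which every $(\varepsilon,\alpha,\delta)$-mPAC and $(\varepsilon',\gamma)$-efficient procedure of the form $F_{\hat\tau(D)}$ has*

$$
K\ge c\left(\frac{\log(1/\delta)}{-\log(1-2\alpha)}-1\right)\ge\frac{c\log(1/\delta)}{4\alpha}.
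$$

At the mini-ImageNet parameters of [1], namely $c=5$, $\alpha=0.1$ and $\delta=10^{-5}$, this gives $K\ge253$.

Finally, for softmax scores with many ways, Hybrid-PS competes with an oracle that knows the test task itself (see Appendix F). Prototypical networks have this form.

**Theorem 3.** *Suppose $f(\mathbf A,x,y)=w(x,A_y)/\sum_iw(x,A_i)$ for some $w>0$. For every $\mu$, $\lambda\in(0,1)$ and $\zeta\in(0,\varepsilon']$, the threshold of Hybrid-PS satisfies*

$$
\mathbb P\{\hat\tau<(1-\lambda)\tau_{\varepsilon'-\zeta}(T)\}\le\alpha+\frac{C_\gamma\,\varepsilon\Lambda}{c\,\Delta^2\lambda\zeta}.
$$

## 5 Conclusion

We determined the number of classes needed for meta-PAC prediction on unseen classes, up to a factor depending only on $\gamma$. For few-way tasks, disjoint calibration tasks are already optimal in order. For many-way tasks, calibrating inside the test task removes the dependence on both $c$ and $\alpha$.

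The work is theoretical, and the constants are large. Core enumerates exponentially many hybrids, and we have not optimized its number of queries. We also leave open the case $\gamma=0$, with a constant factor allowed in Definition 2. Appendix G discusses the assumptions.

## Appendix A. Concentration and Boosting

Write $\mathrm{kl}$ for the Bernoulli relative entropy. Suppose the moment generating function of $X$ is everywhere at most that of $\mathrm{Bin}(M,p)$, and let $0\le x<x'\le1$. The Chernoff bound [20] and $\mathrm{kl}(u\|v)\ge(u-v)^2/(2\max\{u,v\})$ give

$$
\begin{aligned}
\mathbb P\{X\ge Mx'\}&\le e^{-M(x'-x)^2/(2x')}&&\text{if }p\le x,\\
\mathbb P\{X\le Mx\}&\le e^{-M(x'-x)^2/(2x')}&&\text{if }p\ge x'.
\end{aligned}\tag{2}
$$

We use (2) in two situations.

* $X$ is a sum of $M$ independent Bernoulli variables with average mean $p$. The hypothesis follows from the AM–GM inequality.
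* We choose $M$ distinct labels uniformly, and add up independent $\mathrm{Bernoulli}(p_y)$ variables at those labels. Here $p=c^{-1}\sum_yp_y$. The hypothesis follows from Maclaurin's inequality for the nonnegative numbers $1+(e^\lambda-1)p_y$.

**Lemma 1.** *Suppose a routine has output $\tilde\tau$ with $\mathbb P\{\tilde\tau>\tau_\varepsilon(T)\}\le\alpha e^{-s}/64$. Let $\hat\tau$ be the $\lceil B/2\rceil$-th smallest of its outputs on $B\ge4L/s$ independent blocks. Then $F_{\hat\tau}$ is mPAC. Moreover, $\mathbb P\{\hat\tau<\sigma\}\le2\,\mathbb P\{\tilde\tau<\sigma\}$ for every function $\sigma$ of $T$.*

*Proof.* Say that a block *fails* if its output exceeds $\tau_\varepsilon(T)$. Call it *unreliable* if its failure probability, given its data, exceeds $\alpha/4$. By Markov's inequality, each block is unreliable with probability at most $e^{-s}/16$, independently of the others. So at least $B/4$ blocks are unreliable with probability at most $2^B(e^{-s}/16)^{B/4}\le\delta$.

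Fix $D$ outside this event. If $\hat\tau>\tau_\varepsilon(T)$, then at least $B/2$ blocks fail, and hence at least $B/4$ reliable blocks fail. The expected number of reliable blocks that fail is at most $B\alpha/4$. So this has probability at most $\alpha$.

Finally, $\hat\tau<\sigma$ requires at least $B/2$ outputs below $\sigma$. Markov's inequality gives the last claim. ∎

## Appendix B. A Reverse Hypercontractive Inequality

Let $g:[N]^c\to[0,\infty)$. For $w\in[N]^c$ and $H\subseteq[c]$, let $g_H(w)$ be the average of $g(v)$ over all $v$ that agree with $w$ exactly on $H$. Define

$$
M_zg(w)=\max_{H\subseteq[c]}z^{|H|}g_H(w).
$$

For $p\ne0$, write $\|g\|_p=(\mathbb E\,g^p)^{1/p}$ under the uniform measure.

**Lemma 2.** *For every $\beta\in(0,1]$ there is an integer $N_\beta\ge16$ such that, for all $N\ge N_\beta$, $c\ge1$ and $g\ge0$,*

$$
\|M_zg\|_{-1/\beta}\ge\|g\|_{1/(1+\beta)},\qquad z=(16/N)^{1+2\beta}, \tag{3}
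$$

$$
\|M_ug\|_{1+\beta}\le\|g\|_{1+\beta},\qquad u=\beta/16. \tag{4}
$$

*Proof.* By continuity, assume $g>0$. Put $p=1+\beta$, $r=1/p$ and $q=1/\beta$. We take $N_\beta$ large enough that $N^\beta\ge16$.

We use the following fact twice. If $\phi(1)=\phi'(1)=0$ and $\phi''$ is nonincreasing on $(0,\infty)$, then

$$
\frac{\phi(x)}{(x-1)^2}=\int_0^1(1-\lambda)\,\phi''(1+\lambda(x-1))\,d\lambda\quad\text{is nonincreasing in }x. \tag{5}
$$

First let $c=1$ and normalize $\mathbb Eg=1$. Write $x_t=g(t)\in(0,N)$ and $d_t=(x_t-1)/(N-1)$. Then $\mathbb Ed_t=0$, the average of $g$ away from $t$ is $1-d_t$, and

$$
M_zg(t)=\max\{1-d_t,\ zx_t\}.
$$

**Inequality (3) for $c=1$.** We must show $\mathbb E(M_zg)^{-q}\le(\mathbb Eg^r)^{-q/r}$.

Suppose first that every $d_t\le15/16$. On $[-1,15/16]$, Taylor's theorem gives $(1-d)^{-q}\le1+qd+Cd^2$, where $C$ depends only on $\beta$. Let $\psi(x)=1+r(x-1)-x^r$. By (5), $\psi(x_t)\ge\psi(N)d_t^2$. Therefore

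$$
W:=1-\mathbb Eg^r=\mathbb E\psi(x_t)\ge\psi(N)\,\mathbb Ed_t^2 .
$$

Since $\psi(N)\to\infty$, we may choose $N_\beta$ so that $\psi(N)\ge C/q$. Then

$$
\mathbb E(M_zg)^{-q}\le1+C\,\mathbb Ed_t^2\le1+qW\le(1-W)^{-q/r}.
$$

Otherwise, some $t_0$ has $y:=1-d_{t_0}<1/16$, and so $x_{t_0}\ge N/2$. Put $\rho=\max\{y,N^{-\beta}\}\le1/16$. Jensen's inequality on the points other than $t_0$ gives $\mathbb Eg^r\le N^{r-1}+y^r\le2\rho^r$. Hence $\|g\|_r\le4\rho$.

For $t\ne t_0$, we have $M_zg(t)\ge x_{t_0}/(N-1)\ge1/2\ge8\rho$. At $t_0$,

$$
N^\beta M_zg(t_0)\ge\max\{N^\beta y,\ zN^{1+\beta}/2\}\ge8\rho .
$$

The contribution of $t_0$ to $\mathbb E(M_zg)^{-q}$ is exactly $(N^\beta M_zg(t_0))^{-q}$. Since $q\ge1$,

$$
\mathbb E(M_zg)^{-q}\le2(8\rho)^{-q}\le(4\rho)^{-q}\le\|g\|_r^{-q}.
$$

**Inequality (4) for $c=1$.** It suffices to prove, for $x\in(0,N)$ and $d=(x-1)/(N-1)$, that

$$
\max\{1-d,ux\}^p\le x^p-pNd, \tag{6}
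$$

because the last term averages to zero.

Let $\phi(x)=x^p-1-p(x-1)$. For the entry $1-d$, inequality (6) says $\phi(1-d)\le\phi(x)$. Since $N^\beta\ge p$, we have $\phi(0)\le\phi(N)$. Thus (5) gives

$$
\phi(1-d)\le\phi(0)d^2\le\phi(N)d^2\le\phi(x).
$$

If instead $ux\ge1-d$, then $x\ge N/(1+uN)\ge8>e^2$. Using $Nd\le x$,

$$
x^p-pNd\ge x^p(1-px^{-\beta})\ge x^p(1-e^{-\beta})\ge\beta x^p/2\ge(ux)^p .
$$

**Induction on $c$.** Write $w=(t,w')$. Let $g^t=g(t,\cdot)$, and let $g^{-t}$ be the average of $g^i$ over $i\ne t$. Splitting according to whether $1\in H$ gives, for any $z$,

$$
M_zg(t,w')=\max\{M_zg^{-t}(w'),\ zM_zg^t(w')\}. \tag{7}
$$

For (3), put $\bar g(t)=\|g^t\|_r$. The induction hypothesis, followed by the reverse Minkowski inequality for $r<1$, gives

$$
\|M_zg(t,\cdot)\|_{-q}\ge\max\{\|g^{-t}\|_r,\ z\|g^t\|_r\}\ge M_z\bar g(t).
$$

Take $\|\cdot\|_{-q}$ in $t$ and apply the case $c=1$. This yields $\|M_zg\|_{-q}\ge\|\bar g\|_r=\|g\|_r$.

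For (4), note that $M_u$ is sublinear. By (7), $M_ug(t,w')$ is therefore at most the one-dimensional operator applied to the function $i\mapsto M_ug^i(w')$, evaluated at $t$. The case $c=1$ gives $\mathbb E_t(M_ug(t,w'))^p\le\mathbb E_t(M_ug^t(w'))^p$. Average over $w'$ and apply the induction hypothesis. ∎

**Corollary 1.** *Let $h\ge1$, $a\in(0,1)$, $N\ge\max\{N_\beta,16a^{-1/h}\}$ and $\theta=a^{1+2\beta}$. Say that $w$ sees $U\subseteq[N]^c$ if $(\mathbf 1_U)_H(w)>\theta$ for some $|H|<h$. Let $w$ be uniform, and let $\pi=|U|/N^c$.*

(i) *If $\pi\ge a$, then $w$ sees $U$ with probability at least $1-a$.*

(ii) *In all cases, $w$ sees $U$ with probability at most $\Gamma\pi$, where $\Gamma=(\theta(\beta/16)^h)^{-(1+\beta)}$.*

*Proof.* We have $z^h\le\theta<1$. So if $w$ does not see $U$, then $M_z\mathbf 1_U(w)\le\theta$. By (3) and Markov's inequality, this has probability at most $(\theta\pi^{-(1+\beta)})^{1/\beta}$, which is at most $a$ when $\pi\ge a$.

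If $w$ sees $U$, then $M_u\mathbf 1_U(w)\ge\theta u^h$. Part (ii) follows from (4) and Markov's inequality. ∎

## Appendix C. Proof of Theorem 1(a)

Choose $\beta\in(0,1]$ so small that

$$
(1+\beta^2)(1+2\beta)(1+\beta)+2\beta^2\log(16/\beta)\le1+\gamma/2. \tag{8}
$$

Choose $\alpha_\gamma>0$ so that $\alpha\le\alpha_\gamma$ implies $\beta^2\Lambda\ge1$ and $\alpha^{-\gamma/2}\ge2\cdot256^6$.

Write $\Psi=\Psi_1+\Psi_2$ for the two terms of $\Psi$. Since $\hat\tau\ge\tau$ implies $F_{\hat\tau}\subseteq F_\tau$, efficiency follows from a bound on $\mathbb P\{\hat\tau<\tau\}$. By (1), $G(\tau)=\mathbb P\{\tau_{\varepsilon'}(T)<\tau\}$. For the analysis only, we give every test class $n$ unobserved queries.

### C.1 Replace

Here $\alpha>\alpha_\gamma$. Let $t_i=t_b(E_i)$. Put $E_0=T$, and let $t_0$ be the same statistic computed from the unobserved queries at the chosen labels.

Each $E_i$ has the law of $T$ and is independent of the chosen labels. Either $m=c$ or $n=1$, so (2) applies conditionally on $E_i$. Together with (1) and $mn\ge m_0$, it gives

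$$
\mathbb P\{t_i>\tau_\varepsilon(E_i)\}\le\eta,\qquad\mathbb P\{t_i<\tau_{\varepsilon'}(E_i)\}\le\eta. \tag{9}
$$

**Validity.** Let $Z$ consist of the chosen labels and the test classes at all other labels. Given $Z$, the variables $t_0,\dots,t_N$ are i.i.d., and $t_0$ is independent of $D$. Let $\sigma(Z)$ be the least number with $\mathbb P\{t_0\le\sigma(Z)\mid Z\}\ge a+\nu$.

If $\hat\tau>\sigma(Z)$, then at most $aN$ of $t_1,\dots,t_N$ are $\le\sigma(Z)$. By (2), this has probability at most $e^{-N\nu^2/2}\le\nu\delta$. Hence, with probability at least $1-\delta$ over $D$, we have $\mathbb P\{\hat\tau>\sigma(Z)\mid D\}\le\nu$. For such $D$,

$$
\mathbb P\{\hat\tau>\tau_\varepsilon(T)\mid D\}\le\nu+\mathbb P\{t_0<\sigma(Z)\}+\mathbb P\{t_0>\tau_\varepsilon(T)\}\le\nu+(a+\nu)+\eta\le\alpha .
$$

**Efficiency.** By Markov's inequality and (9),

$$
\mathbb P\{\hat\tau<\tau\}\le\frac{\mathbb P\{t_1<\tau\}}a\le\frac{G(\tau)+\eta}a\le\alpha^{-1-\gamma}G(\tau)+\alpha .
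$$

**Number of classes.** We have $\nu\ge\alpha_\gamma(1-10^{-\gamma})/3$ and $\Lambda\le\log(1/\alpha_\gamma)$. Thus $K=Nm\le C_\gamma L\Psi_2$.

### C.2 Swap

Here $\alpha\le\alpha_\gamma$ and $m\le c$. Let $\tilde\tau$ be the output on one block.

Each $E_i$ has the law of $T$ and is independent of the assigned labels and the coins. Condition on $E_i$. At an assigned label $y$, a score below a given level is observed with probability one half of the corresponding $Q_y$-probability. Since $e^{-m\Delta^2/(16\varepsilon)}\le\alpha^5$, (1) and (2) give

$$
\mathbb P\{t_b(E_i)>\tau_\varepsilon(E_i)\}\le\alpha^5,\qquad\mathbb P\{t_b(E_i)<\tau_{\varepsilon'}(E_i)\}\le\alpha^5. \tag{10}
$$

**Validity.** Condition on the assigned labels, the unordered pair of candidates at each of them, and the remaining test classes. Then $T$ is also determined by $m$ fair coins, so $T,E_1,\dots,E_R$ are i.i.d. Hence $\tau_\varepsilon(T)<\min_i\tau_\varepsilon(E_i)$ has probability at most $1/(R+1)$. With (10),

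$$
\mathbb P\{\tilde\tau>\tau_\varepsilon(T)\}\le\frac1{R+1}+R\alpha^5\le\frac{\alpha^{1+\gamma/2}}{64}=\frac{\alpha e^{-s}}{64}.
$$

Lemma 1 gives the mPAC property.

**Efficiency.** By Lemma 1, (10) and a union bound,

$$
\mathbb P\{\hat\tau<\tau\}\le2R(G(\tau)+\alpha^5)\le\alpha^{-1-\gamma}G(\tau)+\alpha .
$$

**Number of classes.** Since $s\le\Lambda\le L$, we have $B\le5L/s$. So $K=Bm\le810L\varepsilon/(\gamma\Delta^2)$. The condition $m\le c$ implies $\Psi_2=\varepsilon/\Delta^2$.

### C.3 Core

Here $\alpha\le\alpha_\gamma$ and $c<\lceil80\varepsilon\Lambda/\Delta^2\rceil$, so $c/\Lambda\le81\Psi_2$. Let $\tilde\tau$ be the output on one block.

At each label, list the $N$ candidates in an independent uniformly random order. This gives a $c\times N$ array of i.i.d. classes with their queries. The position $w\in[N]^c$ of the test task is uniform and independent of the array. Each $v\in[N]^c$ specifies a hybrid $E_v$, which keeps the test classes exactly where $v$ agrees with $w$.

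Let $S(v)$ list all $cn$ true-label query scores of $E_v$, observed or not. Define

$$
t^-(v)=\mathrm{thr}_b(S(v)),\qquad t^+(v)=\mathrm{thr}_{b+(h-1)n}(S(v)).
$$

These functions depend on the array but not on $w$. If $v$ agrees with $w$ in fewer than $h$ places, then at most $(h-1)n$ scores are unobserved. Therefore

$$
t^-(v)\le t_b(E_v)\le t^+(v). \tag{11}
$$

Also, $b+(h-1)n=cn(\varepsilon-\kappa/2)$ and $e^{-cn\kappa^2/(8\varepsilon)}\le\alpha^5$. So (1) and (2) give

$$
\mathbb P\{t^+(w)>\tau_\varepsilon(T)\}\le\alpha^5,\qquad\mathbb P\{t^-(w)<\tau_{\varepsilon'}(T)\}\le\alpha^5. \tag{12}
$$

**Validity.** Condition on the array. Let $\sigma$ be the least number such that $U=\{v:t^+(v)\le\sigma\}$ has density at least $a$. Then $t^+(w)<\sigma$ has probability less than $a$. By Corollary 1(i), $w$ sees $U$ with probability at least $1-a$. In that case $\tilde\tau\le\sigma$, by (11). Combining these facts with (12),

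$$
\mathbb P\{\tilde\tau>\tau_\varepsilon(T)\}\le2a+\alpha^5\le4a=\alpha e^{-s}/64 .
$$

Lemma 1 gives the mPAC property.

**Efficiency.** If $\tilde\tau<\tau$, then $w$ sees $\{v:t^-(v)<\tau\}$, by (11). The expected density of this set is $\mathbb P\{t^-(w)<\tau\}\le G(\tau)+\alpha^5$. Corollary 1(ii) and Lemma 1 give

$$
\mathbb P\{\hat\tau<\tau\}\le2\Gamma(G(\tau)+\alpha^5).
$$

Since $h\le\beta^2\Lambda$, inequality (8) gives $2\Gamma\le2\cdot256^6\alpha^{-1-\gamma/2}\le\alpha^{-1-\gamma}$. This proves efficiency.

**Number of classes.** We have $N\le C_\gamma\alpha^{-1/h}$ and $B\le5L/h$. Thus

$$
K=Bc(N-1)\le C_\gamma L\,\frac ch\,\alpha^{-1/h}.
$$

If $h=j$, this is $C_\gamma L\Psi_1$. Otherwise $h\ge\beta^2\Lambda/2$, so $K\le C_\gamma Lc/\Lambda\le C_\gamma L\Psi_2$.

Finally, if $c\ge C_\gamma\varepsilon\Lambda/\Delta^2$ for a large enough $C_\gamma$, the algorithm runs either Swap, or Replace with $m=m_0$. Both use $n=1$. ∎

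## Appendix D. Proof of Theorem 1(b)

We need classes whose failure cannot be detected from their $k$ adaptation examples.

**Classes.** For a prime $q>k$, an example is a triple $(t,w,v)\in\mathbb F_q^2\times[0,1]$. Let $\mathcal X$ be the disjoint union of these spaces over $q$, together with a symbol $\bot$. Under $\mu_p$, a class draws $\xi\sim\mathrm{Bernoulli}(p)$ and a uniform polynomial $\phi$ of degree less than $k$. Its examples have $t$ and $v$ independent and uniform, with $w=\xi t^k+\phi(t)$.

The values of $\phi$ at any $k$ distinct points are independent and uniform. Hence the adaptation set is independent of $\xi$, and its law does not depend on $p$.

Call $x$ *inconsistent* with $A_y$ if their $k+1$ pairs $(t,w)$ do not lie on the graph of a polynomial of degree less than $k$. If $\xi_y=0$, a query from class $y$ is never inconsistent. If $\xi_y=1$ and the values of $t$ in $A_y$ are distinct, it is inconsistent with probability $1-k/q$.

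**Score.** Let $r_y\in[c]$ be the rank of class $y$ according to the $v$-coordinate of its first adaptation example. Fix a baseline $e_0\in\{0,\varepsilon'\}$. Set $f(\mathbf A,x,y)=0$ if $x=\bot$, or $x$ is inconsistent with $A_y$, or $r_y-1+v(x)<e_0c$. Otherwise set it to $1$. On inputs that mix primes or have $\bot$ in $\mathbf A$, set $f=0$.

The rank condition alone causes error exactly $e_0$ at threshold $1$. It does not affect the $c_0=c-\lceil e_0c\rceil$ classes of highest rank.

**Lemma 3.** *Suppose $p_0\in[0,1)$ and $p_1\in(0,1)$ satisfy*

$$
\mathbb P\{e_0+\mathrm{Bin}(c,p_0)/c>\varepsilon'\}\le\alpha^3,\qquad\mathbb P\{e_0+\mathrm{Bin}(c_0,p_1)/c\ge\varepsilon\}\ge3\alpha .
$$

*Then every mPAC and efficient procedure for this score has $K\,\mathrm{kl}(p_0\|p_1)\ge L/4$.*

*Proof.* Under $\mu_{p_0}$, we have $e_1(T)\le e_0+\sum_y\xi_y/c$, so $G(1)\le\alpha^3$. Efficiency gives $\mathbb P_0\{\hat F\not\subseteq F_1\}\le2\alpha\le1/5$. By Markov's inequality, the set

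$$
\mathcal D=\{D:\mathbb P_0\{\hat F\subseteq F_1\mid D\}\ge1/2\}
$$

has $\mathbb P_0(\mathcal D)\ge3/5$.

Define $\mathbb P_1$ by drawing $Q\sim\mu_{p_1}$ and replacing it with $(1-\zeta)Q+\zeta\delta_\bot$. Take $\zeta>0$ small, and then $q$ large. Fix $D\in\mathcal D$. Consider the event that $\mathbf A$ contains no $\bot$, each $A_y$ has distinct values of $t$, and $\hat F\subseteq F_1$. Under $\mathbb P_1$, it has probability at least

$$
(1-\zeta)^{ck}(1/2-ck^2/q)>1/3 .
$$

Given such an $\mathbf A$, let $W$ count the classes with $\xi_y=1$ among the $c_0$ of highest rank. Then $W\sim\mathrm{Bin}(c_0,p_1)$. If $e_0+W/c\ge\varepsilon$, the error of $\hat F$ is at least

$$
\zeta+(1-\zeta)(1-k/q)\varepsilon>\varepsilon .
$$

So every $D\in\mathcal D$ fails on more than a fraction $\alpha$ of tasks. Validity forces $\mathbb P_1(\mathcal D)\le\delta$.

The relative entropy between the two laws of one calibration class is at most $\mathrm{kl}(p_0\|p_1)-(k+n)\log(1-\zeta)$. By data processing,

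$$
K\big[\mathrm{kl}(p_0\|p_1)-(k+n)\log(1-\zeta)\big]\ge\tfrac35L-\log2\ge L/4 .
$$

Let $\zeta\to0$. ∎

**The term $\Psi_1$.** Take $e_0=\varepsilon'$ and $p_0=0$. The first condition of Lemma 3 holds. The second says $\mathbb P\{\mathrm{Bin}(c_0,p_1)\ge j\}\ge3\alpha$. Since $\varepsilon\le1/4$, we have $j\le\lceil c/4\rceil\le c/2\le c_0$.

Suppose $(3\alpha)^{1/j}\le1/2$. Form $j$ disjoint groups of $g=\lfloor c_0/j\rfloor\ge c/(4j)$ classes. Choose $p_1$ so that $1-(1-p_1)^g=(3\alpha)^{1/j}$. With probability $3\alpha$, every group contains a success. Moreover,

$$
\mathrm{kl}(0\|p_1)=-\log(1-p_1)\le2(3\alpha)^{1/j}/g\le24/\Psi_1 .
$$

Otherwise $j\ge2$, so $c\ge5$, and also $\alpha^{1/j}>1/6$. Take $p_1=j/c_0\le2/3$. A binomial with integer mean has that mean as a median, so the required probability is at least $1/2$. Again $-\log(1-p_1)\le2p_1\le4j/c\le24/\Psi_1$.

In both cases, Lemma 3 gives $K\ge L\Psi_1/96$.

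**The term $\Psi_2$.** If $\Psi_2\le97\Psi_1$, the preceding bound proves the theorem. This condition holds if $\Delta\ge\varepsilon/2$, because then $\Psi_2\le\min\{c,2/\Delta\}\le4c/j$. It also holds if $c\varepsilon\le96\Lambda$, because then $j\le97\Lambda$.

So assume $\Psi_2>97\Psi_1$, and hence $\varepsilon'>\varepsilon/2$ and $c\varepsilon>96\Lambda$. Take

$$
e_0=0,\qquad\sigma=\sqrt{6\varepsilon\Lambda/c}\le\varepsilon/4,\qquad p_0=\varepsilon'-\sigma,\qquad p_1=\varepsilon+\sigma .
$$

By (2), $\mathbb P\{\mathrm{Bin}(c,p_0)>c\varepsilon'\}\le\alpha^3$ and $\mathbb P\{\mathrm{Bin}(c,p_1)\le c\varepsilon\}\le\alpha^2$. Thus Lemma 3 applies. Furthermore,

$$
\mathrm{kl}(p_0\|p_1)\le\frac{(\Delta+2\sigma)^2}{p_1(1-p_1)}\le\frac{4\Delta^2}\varepsilon+\frac{96\Lambda}c\le\frac{100}{\Psi_2}.
$$

Hence $K\ge L\Psi_2/400\ge10^{-4}L\Psi$. ∎

## Appendix E. Proof of Theorem 2

Use the identity embedding on $\mathbb R^{2d}$, so that $f(\mathbf A,x,y)\propto\exp(-\|x-\bar A_y\|^2)$, where $\bar A_y$ is the mean of $A_y$. Let $u_1,\dots,u_d$ be the standard basis of $\mathbb R^d$. Choose $\rho,\sigma>0$ with $e^{2\rho^2}=2c$ and $\sigma^2=2k\rho^2$.

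An *ordinary* class draws $i$ uniformly from $[d]$, and its examples are $(\rho u_i,\sigma u_l)$ with $l$ uniform. A *hub* class is the point mass at the origin. Call a task *generic* if its ordinary classes have distinct indices $i$ and no adaptation set repeats an index $l$. Take $d$ so large that $ck/d\le\varepsilon'$ and a task is generic with probability at least $1-\alpha^4$.

Consider an ordinary query in a generic task. With probability at least $1-\varepsilon'$, its index $l$ appears in no adaptation set. Its squared distances to the prototypes are then:

* $\sigma^2+2\rho^2$ for its own class;
* $\sigma^2+4\rho^2$ for any other ordinary class;
* $\sigma^2+\rho^2$ for a hub.

Its true-label score is therefore at least $2/3$ if there is no hub, and below $1/2$ if there is one. When there are several hubs, their own queries score at most $1/2$. So a generic task has $e_{2/3}\le\varepsilon'$ without a hub. With a hub, it has $e_{2/3}\ge(1-1/c)(1-\varepsilon')>\varepsilon$.

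First let all classes be ordinary. Then $G(2/3)\le\alpha^4$. In a generic task, the score of the class with index $i$ takes every value in $(0,1)$ along the line $\mathbb R(u_i,0)$. Thus $\hat\tau<2/3$ implies $F_{\hat\tau}\not\subseteq F_{2/3}$. Since $\hat\tau$ is independent of $T$, efficiency gives

$$
\mathbb P\{\hat\tau<2/3\}\le\frac{\alpha+\alpha^2}{1-\alpha^4}\le2\alpha .
$$

Now let each class be a hub with probability $p$, where $(1-p)^c=1-2\alpha$. Any threshold of at least $2/3$ fails on a fraction at least $2\alpha-\alpha^4>\alpha$ of tasks. With probability $(1-p)^K$, the calibration data contain no hub, and then they have the previous law. Validity requires

$$
\delta\ge(1-p)^K(1-2\alpha)=(1-2\alpha)^{K/c+1}.
$$

This is the first inequality. The second follows from $-\log(1-2\alpha)\le2.5\alpha$ and $L/\alpha\ge20$. ∎

## Appendix F. Proof of Theorem 3

By enlarging $C_\gamma$, we may assume that $c$ is large enough for the algorithm to run Swap, or Replace with $m=m_0$. Otherwise the bound exceeds one. In both cases $m\le C_\gamma\varepsilon\Lambda/\Delta^2$.

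Fix one group of $m$ calibration classes. Let $W_S(x)$ and $W_T(x)$ be the sums of $w(x,A)$ over this group and over the test classes, respectively. Put $\pi(x)=W_S(x)/(W_S(x)+W_T(x))$.

For $x$ drawn from test class $y$, the other $m+c-1$ classes are i.i.d. and independent of $(x,A_y)$. By symmetry, $\mathbb E\pi(x)\le m/(m+c-1)\le m/c$. Therefore

$$
\xi:=\frac mc+\frac1c\sum_yQ_y\{\pi>\lambda\}\quad\text{satisfies}\quad\mathbb P\{\xi>\zeta\}\le\frac{2m}{c\lambda\zeta}.
$$

Let $E$ be any hybrid built from this group. At a label where $E$ keeps the test class, the score of $x$ under $E$ is at least $1-\pi(x)$ times its score under $T$. Hence $e_{(1-\lambda)\tau}(E)\le e_\tau(T)+\xi$ for every $\tau$. Put $\sigma=(1-\lambda)\tau_{\varepsilon'-\zeta}(T)$. On the event $\xi\le\zeta$, every such hybrid has $\tau_{\varepsilon'}(E)\ge\sigma$.

For Swap, (10) and Lemma 1 give

$$
\mathbb P\{\hat\tau<\sigma\}\le2R\alpha^5+\frac{4m}{c\lambda\zeta}\le\alpha+\frac{4m}{c\lambda\zeta}.
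$$

For Replace, (9) and Markov's inequality give

$$
\mathbb P\{\hat\tau<\sigma\}\le\frac1a\Big(\eta+\frac{2m}{c\lambda\zeta}\Big)\le\alpha+\frac{2m}{\alpha_\gamma^2c\lambda\zeta}.\qquad∎
$$

## Appendix G. Discussion

**On the i.i.d. assumption over classes.** Calibration and test classes must come from the same population, independently of the data used to train $f$. Benchmarks that deliberately separate their splits by superclass fall outside the model.

**On the meaning of the lower bounds.** They are worst-case statements, and they measure efficiency by set inclusion. They limit what can be guaranteed without assumptions on $\mu$. A stored threshold can still perform well on a particular dataset, as it does in the experiments of [1].
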